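# On the Largest Base Field That Can Fail in Linear Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a multicast network with source dimension $\omega$, let $q_{min}$ be the size of the smallest field admitting a scalar linear solution and $q^*_{max}$ the size of the largest field admitting none. Sun, Li and Li showed that $q^*_{max}-q_{min}$ is unbounded, but their networks obey $q^*_{max}<\omega q_{min}$. Those networks are *saturated*: every set of $\omega$ designated nodes with full maximum flow feeds a receiver. We prove that every saturated network has $q^*_{max}<(e(q_{min}+1))^\omega$, and that the exponent is nearly optimal. Specifically, i) for every fixed $q=p^k$ such that $k$ has at least 12 prime factors, counted with multiplicity, there are saturated networks with $q_{min}=q$ and $q^*_{max}\ge 2^{\omega^{1-o(1)}}$, and ii) if $q_{min}$ may grow with $\omega$, then $q^*_{max}\ge q_{min}^{\omega/(\log\omega)^{O(1)}}$ is attainable. The construction also gives, for every prime $p$ and every $k\ge2$, a saturated network linearly solvable over GF($p^{2k}$) but not over GF($p^{2k+1}$). This answers a question of Sun, Li and Li.

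## I. Introduction

In a multicast network, one source sends $\omega$ symbols to several receivers over an acyclic graph of unit-capacity edges. If every receiver has maximum flow $\omega$, a linear solution exists over all large fields [3], and a field with as many elements as there are receivers suffices [4]. Below that threshold, solvability need not be monotone in the field size. Thus the largest failing size $q^*_{max}$ may exceed the smallest successful size $q_{min}$.

The first examples are due to Sun, Yin, Li and Long [2]. Their Swirl network has $q_{min}=5$, and its $q^*_{max}$ is at most $\omega+2$. Sun, Li and Li [1] placed these examples in a class $\mathcal N_{\omega,\mathbf d}$, characterized its solvability through multiplicative subgroups, and deduced that $q^*_{max}-q_{min}$ is unbounded. They asked whether a larger field of the same odd characteristic can fail. The class was later used to compare scalar and vector codes [5].

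The gaps available in this class are only linear. A solution of $\mathcal N_{\omega,\mathbf d}$ over GF($q$) forces $d_i\le q-1$, and the trivial subgroup in [1, Theorem 4] gives a solution over every field of size at least $\sum_i d_i-\omega+3$. Hence
$$q^*_{max}<\omega\, q_{min}.$$
Free spikes, which are representable over all non-prime finite fields [6], likewise exclude only prime fields of size linear in the rank. For the related problem of maximally recoverable grid codes, Kurz [7] recently separated prime fields from fields of fixed characteristic by arbitrarily large powers.

This paper asks how large the gap can be for networks that, like $\mathcal N_{\omega,\mathbf d}$ and the combination networks, contain every possible receiver. We call them saturated. The answer is nearly exponential in $\omega$, even for a suitable fixed $q_{min}$.

- In Sec. II, we turn nested sums of products into saturated five-layer networks.
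- In Sec. III, we show that, over fields of bounded size, some of these networks are solvable exactly when the field has a prescribed chain of subfields. This settles the question on odd characteristic.
- In Sec. IV, we prove $q^*_{max}<(e(q_{min}+1))^\omega$ for all saturated networks.
- In Sec. V, we show that sums and products grow at a nearly optimal rate over almost all prime fields. The main step is an estimate for heights of algebraic numbers.
- In Sec. VI, we construct networks that nearly attain the upper bound. We also show that, at a sufficiently large fixed $\omega$, $q^*_{max}$ can exceed any prescribed power of $q_{min}$ while $q_{min}$ tends to infinity.

## II. Multicast Networks Built from Sums and Products

**Conventions.** We use the model of [1]. The source $s$ has $\omega$ outgoing edges, which carry the unit vectors. The coding vector of any other edge is a linear combination of those entering its tail. A network is *solvable* over a field if some such code gives rank $\omega$ at every receiver. If no finite field fails, then $q^*_{max}=1$. For a node set $N$, $maxflow(N)$ is the largest number of edge-disjoint paths from $s$ to $N$.

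We write $A+B$ and $AB$ for sumsets and product sets, $iA$ for the $i$-fold sumset, and $A^{(n)}$ for the $n$-fold product set. The number of prime factors of $k$, counted with multiplicity, is $\Omega(k)$. Logarithms without a base are natural, and implied constants are absolute.

**Definition 1.** Take an acyclic network with a set of designated *grey* nodes, each of in-degree one. For every set $N$ of $\omega$ grey nodes with $maxflow(N)=\omega$, add a receiver with one edge from each node of $N$. Provided that such a set exists, the resulting multicast network is called *saturated*.

**Definition 2.** The *leaf* $L_d$ is an expression of depth 0 consisting of $d\ge1$ variables. Given an expression $\Phi$ and integers $t\ge1$, $r\ge2$, form the expression
$$\Phi\langle t,r\rangle=x+\sum_{i=1}^t\prod_{j=1}^r\Phi_{ij},$$
whose depth is one greater. Here $x$ is a new variable and the $\Phi_{ij}$ are copies of $\Phi$ on disjoint sets of variables. Its *subexpressions* are itself and the subexpressions of the $\Phi_{ij}$.

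Assign field elements to the variables. The *value set* $V$ of a leaf is the set of values of its variables, and
$$V(\Phi\langle t,r\rangle)=x+\sum_{i=1}^t\Big(\{0\}\cup\prod_{j=1}^rV(\Phi_{ij})\Big).$$
The assignment is *admissible* if the variables within each leaf take distinct values and no subexpression has 0 in its value set.

**Algorithm 1.** The input is an expression, and the output is a saturated network $\mathcal N(\cdot)$.

*Step 1.* Recursively build a bipartite graph $B(\cdot)$. Its vertices are called rows and columns, and it has a terminal row $a$ and a terminal column $b$.

- $B(L_d)$ has rows $a,c$, columns $w_1,\dots,w_d,b$, and edges $aw_i$, $cw_i$, $cb$.
- For $\Phi\langle t,r\rangle$, first form a *chain* for each of the $t$ products. Take disjoint graphs for its factors, with terminals $(a_1,b_1),\dots,(a_r,b_r)$, and add the *links* $a_{j+1}b_j$. The terminals of the chain are $a_1$ and $b_r$. Then identify the terminal rows of all chains to one row $a$, identify their terminal columns to one column $b$, and add the edge $ab$.

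*Step 2.* Create the source and, for each row, a layer-2 node with one edge from the source.

*Step 3.* For each column, create a layer-3 node fed by the layer-2 nodes of the adjacent rows. For each row, create another layer-3 node fed only by the layer-2 node of that row.

*Step 4.* Give each layer-3 node one outgoing edge, leading to a new grey node.

*Step 5.* Add the receivers prescribed by Definition 1. ∎

The source dimension $\omega(\Phi)$ of $\mathcal N(\Phi)$ is the number of rows, so
$$\omega(L_d)=2,\qquad \omega(\Phi\langle t,r\rangle)\le tr\,\omega(\Phi).\tag{1}$$

**Lemma 3.** Let $\Phi$ have depth $D$ and leaves $L_d$, and let $F$ be a finite field.

a) If $\mathcal N(\Phi)$ is solvable over $F$, then $\Phi$ has an admissible assignment over $F$.

b) If $F$ has subfields $F_0\subsetneq\dots\subsetneq F_D$ with $|F_0|>d$, then $\mathcal N(\Phi)$ is solvable over $F$.

c) For every prime power $q$ and every $\omega\ge\omega(\Phi)+2$, there is a saturated network of source dimension $\omega$ that is solvable over exactly those fields of size at least $q$ over which $\mathcal N(\Phi)$ is solvable.

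*Proof.* See Appendix A. ∎

## III. A Subfield Chain Criterion

When the sums and products are long compared with the field size, the sufficient condition in Lemma 3 is also necessary.

**Theorem 4.** Given $Q\ge2$, put $\Theta_0=L_d$ and $\Theta_{j+1}=\Theta_j\langle Q,Q\rangle$. For $q\le Q$, the network $\mathcal N(\Theta_D)$ is solvable over GF($q$) if and only if GF($q$) has subfields $F_0\subsetneq\dots\subsetneq F_D$ with $|F_0|>d$.

*Proof.* Sufficiency is Lemma 3b). For necessity, take an admissible assignment. For each subexpression $\Psi$, let $F(\Psi)$ be the field generated by the ratios of elements of $V(\Psi)$. For a leaf, this field has more than $d$ elements. It suffices to show that for $\Psi=x+\sum_i\prod_j\Psi_{ij}$, the field $F(\Psi)$ properly contains some $F(\Psi_{ij})$.

Write $X_i=\prod_jV(\Psi_{ij})$. The partial sums $x+\sum_{i\le m}(\{0\}\cup X_i)$, $0\le m\le Q$, are nested, so two consecutive ones coincide. Hence, for some $i$, the set $V(\Psi)$ is invariant under translation by the additive group generated by $X_i$.

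Similarly, some partial product $P$ of the sets $V(\Psi_{ij})$, starting from $\{1\}$, does not grow in size when multiplied by the next factor $V(\Psi_{ij})$. All sets $vP$ with $v\in V(\Psi_{ij})$ then coincide. So $X_i$ is invariant under the multiplicative group generated by the ratios in $V(\Psi_{ij})$. The additive span of this group is $F'=F(\Psi_{ij})$.

For $c\in X_i$, it follows that $x+cF'\subseteq V(\Psi)$. Since $0\notin V(\Psi)$, we have $c/x\notin F'$. The field $F(\Psi)$ contains $1+(c/x)F'$, and therefore contains both $c/x$ and $F'$. ∎

**Corollary 5.** For every prime $p$ and every $k\ge2$, some saturated network is solvable over GF($p^{2k}$) but not over GF($p^{2k+1}$).

*Proof.* Take $D=1$, $d=p^k-1$ and $Q=p^{2k+1}$. The field GF($p^{2k}$) properly contains GF($p^k$), whereas every proper subfield of GF($p^{2k+1}$) has degree at most $(2k+1)/3<k$. ∎

This answers the Problem in [1, Sec. IV]. These networks have $\omega>Q$, however, so a gap that is large relative to $\omega$ requires another argument.

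## IV. An Upper Bound on $q^*_{max}$

The sets $N$ of grey nodes with $maxflow(N)=|N|$ are the independent sets of a gammoid of rank $\omega$. In a saturated network, every solution represents this gammoid. Indeed, the receivers force its bases to be linearly independent, and the cut bound forces its dependent sets to be linearly dependent.

A *point* of a matroid is a flat of rank one, and a *line* is a flat of rank two. Gammoids excluding a long line are studied by Chen and Li [9]. We need only the following consequence of Mason's work [8], for which no novelty is claimed.

**Lemma 6.** A GF($q$)-representable gammoid of rank $\omega$ has at most $(q+1)\omega$ points.

*Proof.* See Appendix B. ∎

**Theorem 7.** Every saturated network satisfies $q^*_{max}<(e(q_{min}+1))^\omega$.

*Proof.* Discard the edges not reachable from $s$, and order the others topologically, source edges first. Let $g_e$ be the coding vectors when the coding coefficients $k_{d,e}$ are independent indeterminates. The rank of any family of these vectors is the maximum flow to the corresponding edges. Let $\bar e$ be the first edge with $g_{\bar e}$ parallel to $g_e$.

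Suppose $\bar e\ne e$. In $g_e=\sum_dk_{d,e}g_d$, the indeterminates $k_{d,e}$ occur neither in the $g_d$ nor in $g_{\bar e}$. Hence $\bar d=\bar e$ for every edge $d$ entering the tail of $e$. By induction, in any code $(f_e)$ over any field, $f_e$ is a multiple of $f_{\bar e}$.

The vectors $f'_e=f_{\bar e}$ then also form a code. If $\bar e=e$, then $f'_e$ lies in the span of the incoming $f_d$, hence of the incoming $f'_d$. Otherwise it equals an incoming $f'_d$.

It therefore suffices to make $\{f_{\bar e}:e\text{ enters }N\}$ a basis for each set $N$ that feeds a receiver. Each such set of edges $\bar e$ has maximum flow $\omega$. By Lemma 6, the number of different sets is at most
$$\binom{(q_{min}+1)\omega}{\omega}\le(e(q_{min}+1))^\omega.$$
Subdivide these edges and attach one auxiliary receiver to each set. By [4], the required code exists over every field whose size is at least the number of auxiliary receivers. ∎

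## V. Growth of Value Sets over Prime Fields

To exclude GF($p$), we force a value set to cover the whole field. To approach Theorem 7, we must do so with about $\log p$ rows. The sum-product estimate used below is too wasteful to achieve this alone. We therefore first obtain exponential growth in characteristic zero and transfer it to almost all primes. The sum-product estimate is then needed only for a polylogarithmic factor in the exponent.

Different copies of an expression may receive unrelated values. The following standard observation handles this.

**Lemma 8.** Let $X_1,\dots,X_t$ be finite nonempty subsets of an abelian group. Suppose $|iX_j-i'X_j|\ge M\ge1$ for all $j$, where $i,i'\ge0$ and $i+i'=L\ge1$. Then $|X_1+\dots+X_t|\ge M^{1-e^{-t/L}}$.

*Proof.* The Plünnecke–Ruzsa inequality [10] states that $|Y+X|\le\alpha|Y|$ implies $|iX-i'X|\le\alpha^{i+i'}|Y|$. Thus $|Y+X_j|\ge|Y|^{1-1/L}M^{1/L}$ for every finite nonempty $Y$. Induction from $Y=\{0\}$ gives the lower bound $M^{1-(1-1/L)^t}$. ∎

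In multiplicative notation, Lemma 8 gives
$$|X_j^{(n)}|\ge2^n\ \text{ for }1\le j\le n\quad\Longrightarrow\quad|X_1\cdots X_n|\ge2^{n/2}.\tag{2}$$

Let $h$ be the absolute logarithmic Weil height. For a finite nonempty $Y\subset\overline{\mathbb Q}^{\times}$, put $\operatorname{diam}Y=\max_{y,y'\in Y}h(y/y')$. Fix $R=10^9$.

**Lemma 9.** Let $x\in\overline{\mathbb Q}^{\times}$.

a) Let $b_1,\dots,b_t\in\overline{\mathbb Q}^{\times}$ with $t\ge5$. If $X=x+\sum_i\{0,b_i\}$ omits 0, then $|X|>t$ and $\operatorname{diam}X\ge1/300$.

b) Let $n\ge1$, and let $Y_1,\dots,Y_R\subset\overline{\mathbb Q}^{\times}$ be finite sets with $|Y_i|\ge8n$ and $\operatorname{diam}Y_i\ge1/300$. If $X=x+(\{0\}\cup Y_1\cdots Y_R)$ omits 0, then $|X^{(n)}|\ge2^n$ and $\operatorname{diam}X\ge1/300$.

*Proof.* See Appendix C. ∎

Part b) finds $n$ elements of a shifted product set whose subset products are all distinct. It is related to the Erdős–Turán problem on prime factors of sums [11]. That paper and the general bounds for unit equations [12] give lower bounds logarithmic in the set sizes, which would not suffice here. To our knowledge, a polynomial bound for the Erdős–Turán problem over the integers has recently been announced; we do not use it. Our count of congruent pairs follows the idea of Gallagher's larger sieve [13].

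The *zero pattern* of a list of polynomials at a point records which of them vanish there.

**Lemma 10.** Let $M\ge2$. Consider at most $M$ integer polynomials in $\sigma\ge1$ variables, each with degree at most $M$ and sum of absolute values of coefficients at most $M$. For all but $M^{O(\sigma^2)}$ primes $p$, every zero pattern that occurs over GF($p$) also occurs over $\overline{\mathbb Q}$.

*Proof.* See Appendix D. ∎

The proof combines Nelson's count of zero patterns [14] with the effective Nullstellensatz [15]. Similar transfers between characteristics appear in [16], [17].

**Proposition 11.** For every $n\ge2$, there is an expression $\Gamma_n$ of depth 3, with leaves $L_1$ and $\omega(\Gamma_n)=O(\log^2n)$, having the following property. For all but $2^{O(n\log^6n)}$ primes $p$, every admissible assignment over GF($p$) satisfies $|V(\Gamma_n)^{(n)}|\ge2^n$.

*Proof.* Put $\ell=\lceil2\log_2(8n)\rceil$ and
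$$\Phi_1=L_1\langle8\ell,2\rangle,\qquad\Phi_2=\Phi_1\langle1,R\rangle,\qquad\Gamma_n=\Phi_2\langle1,R\ell\rangle.$$
Both $\omega(\Gamma_n)$ and the number $\sigma$ of variables are $O(\ell^2)$.

First consider an admissible assignment over $\overline{\mathbb Q}$. By Lemma 9a), every copy of $\Phi_1$ has at least $8\ell$ values and diameter at least $1/300$. By Lemma 9b), every copy of $\Phi_2$ has $|V(\Phi_2)^{(\ell)}|\ge2^\ell$ and diameter at least $1/300$.

Divide the $R\ell$ factors of $\Gamma_n$ into $R$ groups of $\ell$. By (2), the product set of each group has at least $2^{\ell/2}\ge8n$ elements. Its diameter is at least that of any factor. A second application of Lemma 9b) gives $|V(\Gamma_n)^{(n)}|\ge2^n$.

We now transfer this conclusion. The values of a subexpression are given by at most $2^\sigma$ polynomials, obtained by setting the variables of omitted terms to zero. These polynomials are multilinear with coefficients 0 and 1. List them for all of the at most $\sigma$ subexpressions. Also list every difference
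$$f_1\cdots f_n-f'_1\cdots f'_n,$$
where the $f_i,f'_i$ are value polynomials of $\Gamma_n$. The zero pattern of this list determines both admissibility and $|V(\Gamma_n)^{(n)}|$. Lemma 10 applies with $M=2^{2n\sigma+1}$ and leaves $2^{O(n\sigma^3)}$ exceptional primes. ∎

The next lemma adapts the iteration of Glibichuk and Konyagin [18] to unrelated sets.

**Lemma 12.** Let $p\ge10^6$ be prime, $K\ge3$ an integer, and $N\ge9$.

a) If $A_{ij}\subseteq\mathrm{GF}(p)$ and $|A_{ij}|\ge N$, then
$$\Big|\sum_{i=1}^{4^K}\prod_{j=1}^KA_{ij}\Big|\ge\min\{N^{K/3},p^{0.9}\}.$$

b) If $A_i,B_i\subseteq\mathrm{GF}(p)$ have at least $p^{0.9}$ elements each, then $A_1B_1+A_2B_2+A_3B_3=\mathrm{GF}(p)$.

*Proof.* See Appendix E. ∎

**Proposition 13.** Given an expression $\Psi$ and integers $m,D\ge1$, $K\ge3$, there is an expression $\Psi^*$ with the same type of leaves, with depth greater by $D+1$, and with
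$$\omega(\Psi^*)\le6m(K4^K)^D\omega(\Psi),\tag{3}$$
for which the following holds. Let $N\ge9$, and let $p$ be a prime with $10^6\le p\le N^{(K/3)^D}$. Suppose that every product of $m$ value sets of admissible assignments of $\Psi$ over GF($p$) has at least $N$ elements. Then $\mathcal N(\Psi^*)$ is not solvable over GF($p$).

*Proof.* Put $\Psi_1=\Psi\langle4^K,mK\rangle$, $\Psi_{j+1}=\Psi_j\langle4^K,K\rangle$ and $\Psi^*=\Psi_D\langle3,2\rangle$. Then (3) follows from (1).

Suppose $\Psi^*$ has an admissible assignment. In $\Psi_1$, divide the factors of each term into $K$ groups of $m$. Lemma 12a) shows by induction that every copy of $\Psi_j$ has at least $\min\{N^{(K/3)^j},p^{0.9}\}$ values. For $j=D$ this minimum is $p^{0.9}$. Lemma 12b) then gives $0\in V(\Psi^*)$, a contradiction. Now apply Lemma 3a). ∎

## VI. Construction of Multicast Networks with Nearly Maximal $q^*_{max}$

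**Theorem 14.** There are absolute constants $C$ and $\omega_0$ such that the following hold for every $\omega\ge\omega_0$.

a) For every prime power $q=p^k$ with $\Omega(k)\ge12$, some saturated network of source dimension $\omega$ has $q_{min}=q$ and
$$\log_2q^*_{max}\ge\omega\exp\big(-C(\log\omega)^{7/8}\big).$$

b) Some saturated network of source dimension $\omega$ has
$$q^*_{max}\ge q_{min}^{\,\omega/(\log\omega)^C}.$$

*Proof.* Let $n$ be large, and choose $K,D$ with $(K/3)^D\ge2\log^7n$. Apply Proposition 13 to $\Psi=\Gamma_n$ with $m=n$ and $N=2^{n/2}$. The expression $\Psi^*$ has leaves $L_1$ and depth $D+4$.

Put $P=2^{n\log^7n}$. By Proposition 11 and (2), the hypothesis of Proposition 13 holds for all primes in $[10^6,P]$, with at most $2^{O(n\log^6n)}=P^{o(1)}$ exceptions. The interval $[P/2,P]$ contains $P^{1-o(1)}$ primes. Hence $\mathcal N(\Psi^*)$ fails over some prime field of size at least $P/2\ge2^n$.

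a) Take $D=8$ and $K=\lceil3(2\log^7n)^{1/8}\rceil$, so that the depth is 12. Since $\Omega(k)\ge12$, the field GF($q$) has subfields $F_0\subsetneq\dots\subsetneq F_{12}$, and Lemma 3b) gives a solution over GF($q$). By (3),
$$\omega(\Psi^*)\le n\exp\big(C_1(\log n)^{7/8}\big)$$
for an absolute constant $C_1>0$. Choose $n=\lfloor\omega\exp(-2C_1(\log\omega)^{7/8})\rfloor$. Then $\omega(\Psi^*)\le\omega-2$ for large $\omega$. Lemma 3c) gives a network of source dimension $\omega$ with $q_{min}=q$ and $q^*_{max}\ge2^n$.

b) Take $K=6$ and $D=\lceil\log_2(2\log^7n)\rceil$. By Lemma 3b), the network is solvable over GF($2^{2^{D+4}}$), so $\log q_{min}=O(\log^7n)$. Since $q^*_{max}\ge P/2$, the ratio $\log q^*_{max}/\log q_{min}$ is at least a positive constant times $n$. By (3), $\omega(\Psi^*)\le n(\log n)^{C_2}$ for an absolute constant $C_2$. Choose $n=\lfloor(\omega-2)/(\log\omega)^{C_2}\rfloor$ and apply Lemma 3c) with $q=2$. ∎

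Theorems 7 and 14 together give the growth exponent.

**Corollary 15.** Fix $q=p^k$ with $\Omega(k)\ge12$. Let $G(\omega)$ be the largest $q^*_{max}$ among saturated networks with source dimension $\omega$ and $q_{min}=q$. Then
$$\lim_{\omega\to\infty}\frac{\log\log G(\omega)}{\log\omega}=1.$$

**Remark.** The failing fields are plentiful. The network $\mathcal N(\Psi^*)$ in the proof of part a) is solvable over GF($p^{4096}$) for every prime $p$. Yet it is solvable over only $P^{o(1)}$ of the prime fields of size at most $P$.

The source dimension can also be held fixed while the fields grow.

**Theorem 16.** Let $D\ge1$ and $\omega\ge2^{28D+4}$. For every prime power $q_0\ge10^6$, some saturated network of source dimension $\omega$ has
$$q_{min}=q_0^{2^{D+1}}\quad\text{and}\quad q^*_{max}\ge q_{min}^{\,2^{D-2}}.$$

*Proof.* Apply Proposition 13 to $\Psi=L_{q_0-1}$ with $m=1$, $K=12$ and $N=q_0-1$. Then $\omega(\Psi^*)\le12\cdot2^{28D}\le\omega-2$. The depth is $D+1$, so Lemma 3b) gives a solution over GF($q$) for $q=q_0^{2^{D+1}}$.

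There is no solution over any prime field of size between $10^6$ and $(q_0-1)^{4^D}$. By Bertrand's postulate, one such size is at least
$$\tfrac12(q_0-1)^{4^D}\ge q_0^{4^D/2}=q^{2^{D-2}}.$$
Lemma 3c) completes the proof. ∎

**Problem.** For some fixed $q_{min}$, can saturated networks have $q^*_{max}\ge2^{c\omega}$ with $c>0$ and $\omega\to\infty$? Can the failing fields in Theorem 14 be taken of a fixed characteristic?

## VII. Summary

In the class $\mathcal N_{\omega,\mathbf d}$, multiplicative subgroups separate $q^*_{max}$ from $q_{min}$ by a factor of less than $\omega$. Chains of subfields give much larger separations. Among saturated networks of large source dimension $\omega$, the supremum of $\log q^*_{max}/\log q_{min}$ lies between $\omega/(\log\omega)^{O(1)}$ and $O(\omega)$. For a fixed $q_{min}=p^k$ with $\Omega(k)\ge12$, the largest $q^*_{max}$ lies between $2^{\omega^{1-o(1)}}$ and $(e(q_{min}+1))^\omega$. The upper bound relies on saturation, and the constants in the constructions have not been optimized.

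## Appendix. Lemma Proofs

### A. Proof of Lemma 3

Let $B$ be a bipartite graph on rows and columns. Call a vertex set *matchable* if the subgraph it induces has a perfect matching. Call a matrix $M$ supported on $B$ *superregular* if the submatrix $M[U]$ is nonsingular for every matchable $U$.

Apply Steps 2–5 to $B$. The coding vectors at the grey nodes form a matrix $[\Delta\mid M]$, with $\Delta$ diagonal and $M$ supported on $B$, and every such matrix arises. Let $I$ be a set of rows and $J$ an equally large set of columns. The grey nodes of $J$ and of the rows outside $I$ have maximum flow $\omega$ exactly when $I\cup J$ is matchable. Their determinant is
$$\pm\det M[I\cup J]\prod_{i\notin I}\Delta_{ii}.$$
Thus the network is solvable over $F$ if and only if $B$ has a superregular matrix over $F$.

**a)** Take a superregular matrix on $B(\Phi)$. Its entries on edges are nonzero. Different links lie in different rows, so we may scale rows to make every link entry $-1$.

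For each non-leaf subexpression with terminals $a,b$, assign $M_{ab}$ to its variable $x$. To the variables of a leaf, assign $-M_{aw_i}M_{cb}/M_{cw_i}$. These leaf values are nonzero, and they are distinct because the minors on $\{a,c,w_i,w_j\}$ are nonzero.

Since $r\ge2$, the graph of each subexpression $\Psi$ is an induced subgraph. We claim that for every $v\in V(\Psi)$ there is a set $W$ of its non-terminal vertices such that $M[W]$ is nonsingular and its Schur complement in $M[W\cup\{a,b\}]$ is $v$.

For a leaf, take $W=\{c,w_i\}$. In a chain, first eliminate the sets supplied by induction for values $v_1,\dots,v_r$ of the factors. This leaves the entries $v_j$ at $(a_j,b_j)$ and $-1$ at $(a_{j+1},b_j)$. Pivoting on the links then leaves $v_1\cdots v_r$ at $(a_1,b_r)$. In a sum, no edge joins the interiors of different chains. The contributions of any selection of chains therefore add to $M_{ab}=x$. This proves the claim.

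The set $W$ is matchable because $M[W]$ is nonsingular. If $\Psi$ is not a leaf, the edge $ab$ makes $W\cup\{a,b\}$ matchable too. Hence $v\ne0$, and the assignment is admissible.

**b)** We construct by induction a superregular matrix over $F_j$ for each subexpression of depth $j$. For a leaf, put $d$ distinct elements of $F_0^\times$ on the edges $aw_i$ and 1 on the other edges.

For a chain, use the matrices of its factors over $F_{j-1}$ and put $-1$ on the links. Let $U$ be matchable. Each link is a bridge, so by parity it belongs to all perfect matchings of $U$ or to none. Hence $\det M[U]$ is, up to sign, a product of minors of the factors on matchable sets. It is therefore nonzero.

For a sum, put an element $\xi\in F_j\setminus F_{j-1}$ on $ab$, as in the usual representation of free spikes. Let $U$ be matchable, let $W_i$ be its part in the interior of chain $i$, and put $W=\bigcup_iW_i$.

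Suppose first that $a,b\in U$ and $W$ is matchable. Then $\det M[U]=\alpha\pm\xi\prod_i\det M[W_i]$, where $\alpha\in F_{j-1}$ and the product is a nonzero element of $F_{j-1}$. This determinant is nonzero.

Otherwise no perfect matching of $U$ uses $ab$. We check that all perfect matchings send each terminal in $U$ into the same chain.

- If some $W_i$ has unequal numbers of rows and columns, then $a$, if present, must go to the unique chain with an extra column. Likewise $b$, if present, must go to the unique chain with an extra row.
- If all $W_i$ are balanced, then either both terminals are absent or both go to one chain. In the latter case, that chain is the unique one whose $W_i$ is not matchable.

So $\det M[U]$ is, up to sign, a product of minors of chains on matchable sets. It is again nonzero.

**c)** Apply Steps 2–5 to the disjoint union of $B(\Phi)$, $B(L_{q-1})$ and $\omega-\omega(\Phi)-2$ isolated rows. A matrix on a disjoint union is superregular exactly when each block is. By the arguments above, $B(L_{q-1})$ has a superregular matrix exactly over the fields of size at least $q$. ∎

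### B. Proof of Lemma 6

We use the following facts from [8]. Gammoids are closed under minors, and each is a restriction of a strict gammoid. In a strict gammoid, the function
$$\alpha(X)=|X|-\operatorname{rank}X-\sum_{\text{flats }F\subsetneq X}\alpha(F)$$
is nonnegative on all subsets $X$.

If a strict gammoid has $z$ loops, then $\alpha$ equals $z$ on the flat of rank zero and $|P|-1-z$ on a point $P$. Hence, for a union $X$ of $t\ge2$ points,
$$\alpha(X)=t-\operatorname{rank}X-\sum_{\text{flats }F\subsetneq X,\ \operatorname{rank}F\ge2}\alpha(F).$$
A line $L$ with $l_L$ points therefore has $\alpha(L)=l_L-2$. Any nonempty family of lines covering $t$ points consequently satisfies $\sum_L(l_L-2)\le t-2$.

Let the given gammoid have $n$ points and rank at least two; smaller ranks are trivial. Apply the last inequality to the closures of its lines in a strict gammoid containing it. Each additional point contributes one to the right side and at least one to the left. So the given gammoid itself satisfies $\sum_L(l_L-2)\le n-2$.

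Representability gives $l_L\le q+1$, whence
$$\sum_P\sum_{L\supset P}(l_L-2)=\sum_Ll_L(l_L-2)<(q+1)n.$$
Some point $P$ thus has $\sum_{L\supset P}(l_L-2)\le q$. Since $\sum_{L\supset P}(l_L-1)=n-1$, at least $n-1-q$ lines pass through $P$. These lines are the points of the contraction by $P$, which is a GF($q$)-representable gammoid of rank $\omega-1$. Induction gives $n-1-q\le(q+1)(\omega-1)$. ∎

### C. Proof of Lemma 9

Work in a number field containing all the given numbers. We use the basic properties of heights [20, Ch. 1]. The places $v$ have absolute values extending the usual ones on $\mathbb Q$ and weights $n_v>0$. The archimedean weights sum to 1. For $u\ne0$,
$$\sum_vn_v\log|u|_v=0,\qquad h(u)=\sum_vn_v\max\{0,\log|u|_v\}=\tfrac12\sum_vn_v\big|\log|u|_v\big|.$$
Moreover $h(1/u)=h(u)$, $h(uu')\le h(u)+h(u')$, and $|h(1-u)-h(u)|\le\log2$.

**a)** In characteristic zero, no finite nonempty set is invariant under a nonzero translation. Each summand therefore enlarges the set, and $|X|>t$.

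Scale so that $x=1$. For $J\subseteq\{1,\dots,5\}$, put $y_J=1+\sum_{i\in J}b_i$. Let $\mu_v=\max_J|y_J|_v$ and $\beta_v=|b_1\cdots b_5|_v^{1/5}$. At a non-archimedean place, $b_i=y_{\{i\}}-y_\emptyset$ gives $\mu_v\ge\beta_v$. At an archimedean place, averaging $|y_J|_v^2$ over $J$ gives
$$\mu_v^2\ge\tfrac14\sum_{i=1}^5|b_i|_v^2\ge\tfrac54\beta_v^2.$$
By the product formula,
$$\sum_Jh(y_J)\ge\sum_vn_v\log\mu_v\ge\tfrac12\log\tfrac54.$$
Thus some $y_J=y_J/y_\emptyset$ has height at least $\frac1{64}\log\frac54>\frac1{300}$.

**b)** *A multiplier of large height.* Order the sets by increasing diameter and put $H=\operatorname{diam}Y_2$. For $i\ge3$, choose a ratio $u_i$ of elements of $Y_i$ with $h(u_i)\ge H$. For $m$ independent uniform signs and real $c_i$, Khintchine's inequality gives
$$\mathbb E\Big|\sum\epsilon_ic_i\Big|\ge\Big(\tfrac13\sum c_i^2\Big)^{1/2}\ge\frac{\sum|c_i|}{\sqrt{3m}}.$$
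Apply this at each place to $c_i=\log|u_i|_v$. For some choice of signs,
$$h\Big(\prod_{i\ge3}u_i^{\epsilon_i}\Big)\ge H\sqrt{(R-2)/3}\ge18000H.$$
This product is a ratio $w/w'$ of elements of $Y_3\cdots Y_R$.

Fix $y_1^0\in Y_1$ and $y_2^0\in Y_2$. At least one of $-y_1^0y_2^0w/x$ and $-y_1^0y_2^0w'/x$, call it $a$, satisfies
$$h(a)\ge9000H\ge10(H+1).\tag{4}$$
Put $N=8n$. For $i=1,2$, choose $A_i\subseteq Y_i/y_i^0$ of size $N$ containing 1. All elements of $A_i$, and all their ratios, have height at most $H$. The set
$$S=\{1-ay_1y_2:y_1\in A_1,\ y_2\in A_2\}$$
satisfies $x(\{1\}\cup S)\subseteq X$. In particular $0\notin S$, and $\operatorname{diam}X\ge h(1-a)>1/300$. Also,
$$|h(z)-h(a)|\le2H+\log2\qquad(z\in S).\tag{5}$$

*Counting at one place.* For $u\ne1$, put $\lambda_v(u)=\max\{0,-\log|1-u|_v\}$, so that $\sum_vn_v\lambda_v(u)=h(1-u)$. Put $m_v=\max\lambda_v(ay_1y_2)$, the maximum being over $A_1\times A_2$. Let $\delta_v=\log4$ at archimedean places and $\delta_v=0$ elsewhere.

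For $\tau\ge0$, form a bipartite graph joining $y_1\in A_1$ to $y_2\in A_2$ when $\lambda_v(ay_1y_2)>\tau+\delta_v$. If distinct vertices $y,y'$ have a common neighbor, then $\lambda_v(y/y')>\tau$. This follows from $|1-u/u'|_v=|u'-u|_v/|u'|_v$ and the triangle or ultrametric inequality.

Charge each edge to an end of smaller degree, breaking ties arbitrarily. A vertex $y$ that is charged at all receives at most as many edges as the degree of one of its neighbors. That degree is at most one plus the number of $y'\ne y$ on the same side with $\lambda_v(y/y')>\tau$. The graph therefore has at most
$$2N+\sum_{i=1}^2\big|\{(y,y')\in A_i\times A_i:y\ne y',\ \lambda_v(y/y')>\tau\}\big|$$
edges, and it has none when $\tau\ge m_v$. Integration over $0\le\tau\le m_v$ yields
$$\sum_{y_1,y_2}\lambda_v(ay_1y_2)\le N^2\delta_v+2Nm_v+\sum_{i=1}^2\ \sum_{y\ne y'\in A_i}\lambda_v(y/y').$$

*Summing over places.* Multiply by $n_v$ and sum. By (5),
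$$N^2(h(a)-2H-\log2)\le N^2\log4+2N\sum_vn_vm_v+2N^2(H+\log2).$$
Together with (4), this gives
$$\sum_vn_vm_v\ge\frac N2\big(h(a)-4H-5\log2\big)\ge0.3\,Nh(a).\tag{6}$$

Let $Z\subseteq S$ be maximal subject to having all its subset products distinct. Every element of $S$ is then a product of elements of $Z$ with exponents in $\{-1,0,1\}$. Hence $m_v\le\sum_{z\in Z}|\log|z|_v|$. By (4) and (5),
$$\sum_vn_vm_v\le2\sum_{z\in Z}h(z)\le2.4\,|Z|\,h(a).$$
Comparison with (6) gives $|Z|\ge N/8=n$. Since $X$ contains $x$ and $xZ$, we conclude that $|X^{(n)}|\ge2^n$. ∎

### D. Proof of Lemma 10

By [14, Theorem 2.1], the number of zero patterns over all fields together is at most any integer $k$ with
$$k>\binom{M^2+\sigma}{\sigma}\Big(\log_2(3k)+M\log_2\big(M(eM)^M\big)\Big).$$
It is therefore $M^{O(\sigma)}$.

Fix a pattern that does not occur over $\overline{\mathbb Q}$. Let $g$ be the product of the polynomials required to be nonzero, and let $y$ be a new variable. The polynomials required to vanish, together with $1-yg$, form a list $(F_i)$ with no common zero over $\overline{\mathbb Q}$. Their degrees are at most $\Delta=M^2+1$, and their coefficients have absolute value at most $M^M$.

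Kollár's theorem [15] states that polynomials of degree at most $\Delta\ge3$ in $m\ge2$ variables with no common zero satisfy an identity $\sum G_iF_i=1$ with $\deg(G_iF_i)\le\Delta^m$. Take $m=\sigma+1$. The identity is then a solvable linear system for the coefficients of the $G_i$, with integer entries and at most
$$\rho=(\Delta^{\sigma+1}+1)^{\sigma+1}=M^{O(\sigma^2)}$$
equations. By Cramer's rule, the ideal generated by the $F_i$ over $\mathbb Z$ contains a nonzero integer $c$ with $|c|\le(\rho M^M)^\rho$.

If the pattern occurs over GF($p$), then $p$ divides $c$. There are at most $\log_2|c|=M^{O(\sigma^2)}$ such primes. Summing over the patterns that occur over some field proves the lemma. ∎

### E. Proof of Lemma 12

**a)** We first show that, for $A,B\subseteq\mathrm{GF}(p)$ with at least two elements each,
$$|2(AB)-2(AB)|\ge\tfrac13\min\{|A||B|,p\}.\tag{7}$$
Put $u=|A||B|$, and let $T$ be the set of quotients $(a-a')/(b-b')$ with $a,a'\in A$ and distinct $b,b'\in B$.

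If $u>p$, the map $(a,b)\mapsto a-\xi b$ is never injective, so $T=\mathrm{GF}(p)$. If $u\le p$, we use Szőnyi's theorem [19]: a non-collinear set of $u\le p$ points in the affine plane over GF($p$) determines at least $(u+3)/2$ directions. Applied to $A\times B$, it gives $|T|\ge u/2$.

Summed over $\xi\in T$, the number of solutions of $a-\xi b=a'-\xi b'$ is at most $u|T|+u^2$. By Cauchy–Schwarz, for some $\xi\in T$ the set $\{a-\xi b:a\in A,\ b\in B\}$ has at least
$$(1/u+1/|T|)^{-1}\ge\tfrac13\min\{u,p\}$$
elements. Multiplication by the denominator of $\xi$ maps this set injectively into $2(AB)-2(AB)$. This proves (7).

Now fix one term $X=A_1\cdots A_K$. Put $Z_1=A_1$ and $Z_{j+1}=2(Z_jA_{j+1})-2(Z_jA_{j+1})$. Then $Z_K\subseteq iX-iX$ with $2i=4^{K-1}$. By (7),
$$|Z_K|\ge\min\{(N/3)^K,p/3\}\ge\min\{N^{K/2},p/3\}.$$
Apply Lemma 8 with $L=4^{K-1}$ and $t=4^K$. Since $1-e^{-4}>0.98$, the sum has at least
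$$\min\{N^{K/2},p/3\}^{0.98}\ge\min\{N^{K/3},p^{0.9}\}$$
elements, where the last step uses $p\ge10^6$.

**b)** For a nontrivial additive character $\psi$, Cauchy–Schwarz and orthogonality give the classical bound
$$\Big|\sum_{a\in A,\,b\in B}\psi(ab)\Big|\le\sqrt{p|A||B|}.$$
For independent uniform $a_i\in A_i$ and $b_i\in B_i$, we therefore have $|\mathbb E\,\psi(a_ib_i)|\le p^{-0.4}$. By Fourier inversion, $a_1b_1+a_2b_2+a_3b_3$ takes each value with probability at least $p^{-1}(1-(p-1)p^{-1.2})>0$. ∎
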